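\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A Threshold for Incomplete Tensor Decompositions]
{A Complexity Threshold for Incomplete Tensor Decompositions
and Diagonal Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the worst case complexity of decomposing a symmetric tensor from its
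entries with distinct labels. The decomposing vectors are assumed to have
nonzero leading entries, and to be linearly independent after these entries
are removed. Suppose that, for all $k\ge1$, each $k$-dimensional subspace in
the span of the shortened vectors involves at least $\alpha k+\beta$
coordinates. The hypotheses of Guo, Nie and Yang imply this for
$(\alpha,\beta)=(2,1)$. For order three, that case always admits uniqueness
and an efficient randomized algorithm. Our main result is that the factor $2$
is optimal. For every $\alpha<2$, every $\beta$ and every order at least
three, the problem is NP-hard over $\bC$ and $\exists\bR$-complete over $\bR$.
Moreover, the error bounds for a unique decomposition may require an
exponentially small exponent. Under the same condition on the means, it is
NP-hard to fit a diagonal Gaussian mixture with a given number of components
to exact moments of orders up to three.
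\end{abstract}

\maketitle

\section{Introduction}

A diagonal Gaussian mixture is a distribution
$\sum_{i=1}^r\omega_i\,\mathcal N(\mu_i,\Sigma_i)$ on $\bR^d$, with positive
weights $\omega_i$ and diagonal covariance matrices $\Sigma_i$. Let $y$ have
this distribution and let $M_k:=\bE[y^{\otimes k}]$. Inside each component,
the coordinates of $y$ are independent. So $M_3$ agrees with the tensor
$\cF=\sum_i\omega_i\mu_i^{\otimes3}$ on the set $\Omega$ of triples of
distinct labels. The other entries of $M_3$ involve the unknown variances.
Guo, Nie and Yang \cite{GNY} learn the mixture by decomposing $\cF$ from the
subtensor $\cF_\Omega$. They call this an incomplete tensor decomposition.

Label the coordinates by $0,1,\ldots,n$, where $n:=d-1$. The method of
\cite{GNY} applies, for the order $m=3$, to tensors
\begin{equation}\label{eq:dec}
\cF=\sum_{i=1}^r\lambda_i\begin{bmatrix}1\\u_i\end{bmatrix}^{\otimes m},
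\qquad \lambda_i\ne0,\quad u_i\in\bC^n .
\end{equation}
It solves linear systems and one eigenvalue problem. A small error $\eps$ in
the data causes an error $O(\eps)$ in the output \cite[Theorem~4.2]{GNY}.
Apart from a generic choice inside the algorithm, this guarantee needs two
conditions on the matrix $Q:=[u_1\ \cdots\ u_r]$.
\begin{itemize}
\item[(H1)] The first $r$ rows of $Q$ are linearly independent.
\item[(H2)] The other $n-r$ rows have rank $r$, even after any one of them
is deleted.
\end{itemize}
Thus the rows must contain two disjoint bases and a spare row, which forces
$r\le\frac d2-1$. When all entries of $\cF$ are given, one basis is enough
\cite{Har,LRA}. One basis is also enough for spherical Gaussian mixtures
\cite{HK}. We ask how much of the second basis is needed for incomplete
tensors.

The following notion measures a fractional number of bases. For a subspace
$W\subseteq\bC^n$, let $\supp W$ be the set of coordinates that do not vanish
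identically on $W$. We call the vectors $u_1,\ldots,u_r$, and also the
decomposition \eqref{eq:dec}, \emph{$(\alpha,\beta)$-spread} if the $u_i$ are
linearly independent and
\begin{equation}\label{eq:spread}
|\supp W|\ \ge\ \alpha\dim W+\beta\quad
\text{for all subspaces } 0\ne W\subseteq\operatorname{span}\{u_1,\ldots,u_r\}.
\end{equation}
Linear independence is the case $(1,0)$. Under (H1) and (H2), the set
$\supp W$ has at least $\dim W$ labels in the first group of rows and at least
$\dim W+1$ in the second. So these conditions imply the case $(2,1)$.

In this paper, we show that the factor $2$ cannot be lowered by any amount.
For each $\alpha<2$, we construct incomplete tensors whose $r$-term
decompositions are all $(\alpha,\beta)$-spread, and which encode the solutions
of a given system of polynomial equations.

\medskip\noindent
{\bf Related Work}\,
A complete tensor with linearly independent vectors can be decomposed by
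simultaneous diagonalization \cite{Har,LRA}. See \cite{KS} for a recent
complexity analysis. Hsu and Kakade \cite{HK} learn spherical Gaussian
mixtures with independent means from moments of orders up to three. For
mixtures of product distributions, efficient moment methods are known under
further assumptions. These include three views of full rank \cite{AHK},
incoherence \cite{JO,SW}, and randomly perturbed means \cite{BCMV}. The method
of \cite{GNY} uses the generating polynomials of \cite{Nie}. It was extended
to higher orders in \cite{GNY2}.

The matrix version of the problem is factor analysis. There, being
$(2,1)$-spread is a restatement of the row deletion condition of Anderson and
Rubin \cite{AR}. Saunderson et al.\ \cite{SCPW} found a sharp coherence
threshold for the success of trace minimization. That threshold concerns one
particular algorithm.

Tensor rank is NP-hard \cite{Has,HL}, and over $\bR$ it is complete for the
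existential theory of the reals \cite{SS,Shi}. Shitov \cite{Shi} also proved
hardness for the symmetric rank. These results do not cover linearly
independent vectors, for which the complete problem is tractable. Hardness is
also known for matrix completion when the pattern of known entries is part of
the input \cite{HMRW}, and for minimum rank factor analysis \cite{TVZ}. Here
the pattern $\Omega$ is fixed, and the vectors nearly satisfy the hypotheses
of an efficient algorithm.

Our construction borrows several ideas. It uses the classical quadrature rules
given by quasi-orthogonal polynomials \cite[Chapter~1]{Akh}. Encoding
arithmetic by additions and inversions is due to Abrahamsen, Adamaszek and
Miltzow \cite{AAM}. Universality theorems for solution spaces go back to
Mn\"ev \cite{Mnev}.

\medskip\noindent
{\bf Contributions}\,
We first show that, for order three, each $(2,1)$-spread decomposition is the
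only one with at most $r$ terms. For rational data, the missing entries can be
found in randomized polynomial time, without knowing where the two bases are
(Theorem~\ref{thm:easy}).

The main results go in the opposite direction. Fix $\alpha<2$, any $\beta$ and
any order $m\ge3$. The following hold on rational inputs whose decompositions
with at most $r$ terms are all $(\alpha,\beta)$-spread.
\begin{itemize}
\item Deciding whether such a decomposition exists is NP-hard over $\bC$ and
$\exists\bR$-complete over $\bR$. Up to homeomorphism, the real decompositions
can form any compact real algebraic set defined over $\bQ$
(Theorem~\ref{thm:hard}).
\item Even when the decomposition is unique, an error bound $O(\eps^\gamma)$
may require $\gamma\le2^{-cd}$, for a constant $c>0$
(Theorem~\ref{thm:unstable}).
\item Computing a unique real decomposition exactly, by arithmetic operations
and eigenvalue problems, may require a matrix of size $2^{cd}$. This needs no
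complexity assumption (Theorem~\ref{thm:degree}).
\end{itemize}
For Gaussian mixtures, we prove NP-hardness even when all entries of
$M_1,M_2,M_3$ are given, the means are $(\alpha,\beta)$-spread, and their
smallest singular value is bounded below (Theorem~\ref{thm:gmm}). These are
worst case results for exact data. They do not limit algorithms for generic
tensors, or Gaussian mixture estimators that use more than the first three
moments.

Section~\ref{sc:pre} collects the known facts that we need.
Section~\ref{sc:easy} treats the $(2,1)$-spread case. The main construction is
in Section~\ref{sc:con}, and Section~\ref{sc:hard} derives the lower bounds
from it. Section~\ref{sc:gmm} deals with Gaussian mixtures.
Section~\ref{sc:end} lists some open questions.

\section{Preliminary}\label{sc:pre}

\subsection*{Notation}
We write $[a,b]$ for the set of integers from $a$ to $b$ when labels or poles
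are meant, and $[b]:=[1,b]$. The space $\bC[x]_k$ consists of univariate
polynomials of degree at most $k$. For a matrix $Q$, the submatrix with rows
in $S$ is $Q_S$.

For order $m$, the set $\Omega$ consists of the $m$-tuples of distinct labels.
So $\cF_\Omega$ is a list of numbers $\cF_S$, one for each $S\subseteq[0,n]$
with $|S|=m$. A \emph{decomposition} of $\cF_\Omega$ is an unordered list of
nonzero terms $\lambda_ip_i^{\otimes m}$ whose sum has these entries. It is
\emph{real} if the $\lambda_i$ and $p_i$ can be chosen real. The coordinate
functions on $\bC^d$ are $y_0,\ldots,y_n$, and $y_S:=\prod_{j\in S}y_j$. A
form is \emph{squarefree} if it is a linear combination of monomials $y_S$.

\subsection*{Known facts}
We use the following results.
\begin{itemize}
\item[(F1)] Let $\cF=\sum_{i=1}^r\lambda_ip_i^{\otimes3}$, with
$\lambda_i\ne0$ and linearly independent $p_i$. The complete tensor $\cF$ has
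no other decomposition with at most $r$ terms. The terms can be computed from
$\cF$ by linear algebra and one $r\times r$ eigenvalue problem, formed from
generic combinations of slices \cite{Har,LRA}.
\item[(F2)] Let $Q\in\bC^{n\times r}$ and $Q'\in\bC^{n\times r'}$. Suppose that
$n-|S|+\rank Q_S+\rank Q'_S\ge r+r'$ for all $S\subseteq[n]$. Then there are
disjoint sets $I,I'$ such that $Q_I$ and $Q'_{I'}$ are square and invertible.
This is a case of the matroid union theorem \cite[Chapter~42]{Sch}.
\item[(F3)] If the numbers $x_i,t_j$ are all distinct, then each square
submatrix of the Cauchy matrix $\big(1/(x_i-t_j)\big)$ is invertible.
\item[(F4)] Positive one-in-three satisfiability is NP-complete
\cite[Problem~LO4]{GJ}. Its input is a family of triples of Boolean variables.
It asks for an assignment with exactly one true variable in each triple.
\item[(F5)] The class $\exists\bR$ consists of the problems that reduce in
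polynomial time to real solvability of polynomial equations over $\bQ$. It
contains NP. Deciding whether quadratic equations over $\bQ$ have a common
solution in the unit ball is $\exists\bR$-complete \cite[Section~3]{Scha}.
\end{itemize}

\section{Decompositions with Two Bases}\label{sc:easy}

In this section $m=3$, and the decomposition \eqref{eq:dec} is $(2,1)$-spread.
Let $U$ be the column space of $Q$, and let
$\Lambda:=\diag(\lambda_1,\ldots,\lambda_r)$. The slice
$(\cF_{0jk})_{j,k\in[n]}$ equals $Q\Lambda Q^{\top}$, but its diagonal is
missing. As in the theory of displacement rank \cite{KKM}, we take its
commutator with a matrix $T=\diag(t_1,\ldots,t_n)$:
\begin{equation}\label{eq:comm}
C(T):=\big((t_j-t_k)\cF_{0jk}\big)_{j,k\in[n]}
=\begin{bmatrix}TQ&Q\end{bmatrix}
\begin{bmatrix}0&\Lambda\\-\Lambda&0\end{bmatrix}
\begin{bmatrix}TQ&Q\end{bmatrix}^{\top}.
\end{equation}
This matrix depends only on $\cF_\Omega$. If $[TQ\ \,Q]$ has rank $2r$, then
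the column space of $C(T)$ is $U+TU$. The next lemma shows that these spaces
determine $U$.

\begin{lemma}\label{lem:union}
For each $v\in\bC^n\setminus U$, the matrix $[Q\ \,v\ \,TQ]$ has a minor of
size $2r+1$ that is a nonzero polynomial of degree $r$ in $t_1,\ldots,t_n$.
\end{lemma}
\begin{proof}
We check the condition of (F2) for $Q$ and $Q'=[Q\ \,v]$. Let
$\rank Q_S=r-k$. If $k\ge1$, the vectors of $U$ that vanish on $S$ form a
subspace of dimension $k$, so $n-|S|\ge2k+1$. If $k=0$, then either
$n-|S|\ge1$ or $\rank Q'_S=r+1$. In all cases the sum in (F2) is at least
$2r+1$. Take the minor on the rows $I\cup I'$. By Laplace expansion, its
coefficient at $\prod_{j\in I}t_j$ is $\pm\det Q_I\det Q'_{I'}\ne0$.
\end{proof}

This gives the following algorithm.

\begin{alg}\label{alg} (Decomposition in the $(2,1)$-spread case.)
\begin{itemize}
\item[Input:] A third order subtensor $\cF_\Omega$.
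\item[1.] Choose $n$ diagonal matrices $T$, with independent uniform entries
from $[10n^2]$. Let $U$ be the intersection of the column spaces of the
$C(T)$.
\item[2.] For $0\le j<k\le n$, fill in the vector $(\cF_{jkl})_{l\in[n]}$ so
that it lies in $U$. Then do the same for $j=k\in[n]$.
\item[3.] Find $c\in\bC^n$ with $\sum_{l\in[n]}c_l\cF_{jkl}=\cF_{0jk}$ for all
$j,k\in[n]$. Set $\cF_{00k}:=\sum_{l\in[n]}c_l\cF_{0kl}$, first for $k\in[n]$
and then for $k=0$.
\item[Output:] The completed tensor, and its decomposition from (F1).
\end{itemize}
\end{alg}

\begin{theorem}\label{thm:easy}
Let $m=3$ and let \eqref{eq:dec} be $(2,1)$-spread. Then it is the only
decomposition of $\cF_\Omega$ with at most $r$ terms. With probability at
least $0.9$, Steps 1--3 of Algorithm~\ref{alg} return $\cF$. If $\cF_\Omega$
is rational, then these steps take polynomial time and $\cF$ is rational.
\end{theorem}
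\begin{proof}
Form the intersection one matrix at a time, starting from $\bC^n$. In each
round fix a vector $v\notin U$, taken from the current intersection if
possible. By the Schwartz--Zippel lemma, the minor in Lemma~\ref{lem:union}
vanishes with probability at most $r/(10n^2)$. If it does not vanish, the
column space of $C(T)$ contains $U$ but not $v$. Hence Step~1 finds $U$ with
probability at least $0.9$.

Each vector in Step~2 belongs to $U$ and has at most two unknown entries. A
nonzero vector of $U$ has at least three nonzero entries, so the completion is
unique. The matrices $u_iu_i^{\top}$ are linearly independent, so the system
in Step~3 is equivalent to $c^{\top}u_i=1$ for all $i$. It is solvable, and
each solution gives the correct $\cF_{00k}$. These steps consist of a bounded
number of stages of linear algebra over the field of the data.

Now take another decomposition with at most $r$ terms. Write its terms with
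nonzero leading entries as in \eqref{eq:dec}, and let $U'$ be the span of
their vectors $u_i'$. For generic $T$, the equation \eqref{eq:comm} gives
$U+TU\subseteq U'+TU'$, and the left side has dimension $2r$. So there are $r$
such terms, $\dim U'=r$, and the two sides are equal. By
Lemma~\ref{lem:union}, $U'=U$. The argument for Steps 2 and 3 then applies to
both decompositions. They have the same complete sum, so they coincide by
(F1).
\end{proof}

\section{Incomplete Tensors from Systems of Equations}\label{sc:con}

Fix an order $m\ge3$. By a \emph{reciprocal system} we mean a system of
equations
\begin{equation}\label{eq:sys}
\sum_{g\in S_e}a_{eg}X_g^{\rho_{eg}}=b_e\qquad(e=1,2,\ldots)
\end{equation}
in nonzero unknowns $X_1,\ldots,X_s$. Here $1\le|S_e|\le3$, the numbers
$a_{eg}\ne0$ and $b_e$ are rational, and $\rho_{eg}\in\{1,-1\}$. We require
that $X_g$ occurs in $n_g\le3$ equations. This can always be arranged: use one
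copy of $X_g$ for each occurrence, and set consecutive copies equal.

We represent each unknown by $h$ weighted points on a rational curve. The
points can move with one degree of freedom. Only a few entries in $\Omega$
change along the motion, and each change is affine in $X_g$ or in $X_g^{-1}$.
Up to three curves share such an entry, and its value imposes one equation.

\subsection{A family of quadrature rules}
For an integer $h\ge2$, let
\[
A(x):=\prod_{k=1}^{h}(x-2k+1),\qquad B(x):=\prod_{k=1}^{h-1}(x-2k),\qquad
\chi_X:=A-XB .
\]
Call $X\in\bC$ \emph{regular} if $X\ne0$ and $\chi_X$ has $h$ distinct roots
$x_1,\ldots,x_h$. These roots lie outside $[2h-1]$, which is the set of roots
of $AB$. They determine $X$, because
\begin{equation}\label{eq:trace}
x_1+\cdots+x_h=h^2+X .
\end{equation}
For a regular $X$ and a rational function $f$ with finite poles only in
$[2h-1]$, define
\[
L_X(f):=\sum_{i=1}^h\nu_if(x_i),\qquad
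\nu_i:=\frac1{B(x_i)\chi_X'(x_i)} .
\]

\begin{lemma}\label{lem:quad}
The rules $L_X$ have the following properties.
\begin{itemize}
\item[(i)] Each $X>0$ is regular. Its nodes satisfy $2i-1<x_i<2i$ for $i<h$
and $x_h>2h-1$, and all $\nu_i$ are positive.
\item[(ii)] On $\bC[x]_{2h-2}$, all $L_X$ equal one functional $L$, which is
defined over $\bQ$.
\item[(iii)] For $t\in[2h-1]$, there is a rational constant $\zeta_t$ such that
\[
L_X\Big(\frac1{x-t}\Big)=
\begin{cases}
\zeta_t-X/A(t)^2,&t\text{ even},\\
\zeta_t+X^{-1}/B(t)^2,&t\text{ odd}.
\end{cases}
\]
\item[(iv)] The bilinear form $L(f_1f_2)$ is nondegenerate on $\bC[x]_{h-1}$.
If $\chi\in\bC[x]_h$ and $L(\chi f)=0$ for all $f\in\bC[x]_{h-2}$, then $\chi$
is a linear combination of $A$ and $B$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The value $\chi_X(2i-1)=-XB(2i-1)$ has the sign $(-1)^{h-i+1}$. For $i<h$,
the value $\chi_X(2i)=A(2i)$ has the sign $(-1)^{h-i}$. This locates the
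roots. Both $B(x_i)$ and $\chi_X'(x_i)$ have the sign $(-1)^{h-i}$.

(ii) The number $L_X(f)$ is the sum of the residues of $f/(B\chi_X)$ at the
roots of $\chi_X$. At a root $t'$ of $B$ where $f$ has no pole, the residue is
$f(t')/(A(t')B'(t'))$. For $f\in\bC[x]_{2h-2}$, the sum of all residues in
$\bC$ is the coefficient of $x^{2h-2}$ in $f$. Neither quantity depends on
$X$.

(iii) For $f=1/(x-t)$, the sum of all residues is zero. So it remains to find
the residue at $t$. If $t$ is odd, it is $-1/(XB(t)^2)$. If $t$ is even, the
identity
\[
\frac1{B\chi_X}=\frac1{AB}+\frac{X}{A\chi_X}
\]
shows that it is $X/A(t)^2$ plus a rational constant.

(iv) By (i), $L(f^2)>0$ for each nonzero real $f$ of degree less than $h$. So
the form is nondegenerate. Hence the $h-1$ linear conditions on $\chi$ are
independent, and they define a plane in $\bC[x]_h$. By (ii), this plane
contains $\chi_1$ and $\chi_2$.
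\end{proof}

\begin{example}
Let $h=2$ and $z=x-2$. Then $\chi_X=z^2-Xz-1$ and $\nu_i=1/(1+z_i^2)$. For all
regular $X$ we have $L_X(1)=1$, $L_X(z)=0$ and $L_X(z^2)=1$. On the other
hand, $L_X(1/z)=-X$ and $L_X(1/(z-1))=X^{-1}-1$.
\end{example}

\subsection{Constructing the tensor}
Take a reciprocal system and an integer $h\ge4m$. Put $r:=sh$.

First we choose the poles. If $e$ is the $i$th equation containing $X_g$, let
$t_{eg}:=2i$ when $\rho_{eg}=1$, and $t_{eg}:=2i+1$ when $\rho_{eg}=-1$. The
\emph{simple poles} of $g$ are the integers in
$T_g:=[(m-1)n_g+2,\,2h-1]$. For each $g$ these poles are all distinct, and the
polynomial
\[
D_g(x):=\prod_{t\in T_g}(x-t)\prod_{e:\,g\in S_e}(x-t_{eg})^{m-1}
\]
has degree $2h-2$. Define
\[
\tau_{g,X}(\varphi):=L_X(D_g\varphi),\qquad
V_g:=\{f/D_g:\ f\in\bC[x]_{2h-2}\}.
\]
On $V_g$, the functional $\tau_{g,X}$ does not depend on $X$. We denote this
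restriction by $\tau_g$. Let $t$ be a root of $D_g$ of multiplicity $k$. Then
$D_g/(x-t)^{k+1}$ is a polynomial in $\bC[x]_{2h-2}$ plus a nonzero multiple
of $1/(x-t)$. So Lemma~\ref{lem:quad} gives rational numbers $\eta\ne0$ and
$\zeta$ such that
\begin{equation}\label{eq:port}
\tau_{g,X}\big((x-t)^{-k-1}\big)=\eta X^{\pm1}+\zeta .
\end{equation}
For $t=t_{eg}$, the exponent is $\rho_{eg}$, and we denote the two numbers by
$\eta_{eg},\zeta_{eg}$.

Next we choose the labels. There is the label $0$. Each equation $e$ gets a
\emph{block} $K_e$ of $m$ new labels. Each unknown $g$ gets $m$ new
\emph{unit labels}, and one new \emph{simple label} for each simple pole.
These unit and simple labels are called \emph{private} to $g$. We allow one
variation, which is needed only in Section~\ref{sc:gmm}. An unknown with
$n_g=0$ may be \emph{attached} to one label $j$ of a block. This means that
$j$ serves as the label of one of its simple poles, in place of a new private
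label. In all cases, $g$ has at least $2h-3m+1$ private simple labels. The
total number of labels is $d=2r+O(s)$.

For $g\in S_e$, choose a vector $w_{eg}\in\bQ^{K_e}$ whose entries have the
product $\kappa_{eg}:=a_{eg}/\eta_{eg}$. For each $e$, we require the
entrywise inverses of the $w_{eg}$ to be linearly independent. To get this,
let $R$ be the least positive integer with $R^m>2|\kappa_{eg}|$ for all
$g\in S_e$. Give the $i$th vector the entry $\kappa_{eg}/R^{m-1}$ in position
$i$, and the entry $R$ elsewhere. On the first $|S_e|$ positions, the inverses
then form a strictly diagonally dominant matrix.

Define the curve $\gamma_g(x)\in\bC^d$ to be
\[
\begin{cases}
1&\text{at the label $0$ and at the unit labels of $g$},\\
1/(x-t)&\text{at the label of the simple pole $t$ of $g$},\\
w_{eg}/(x-t_{eg})&\text{on the block $K_e$, if $g\in S_e$},\\
0&\text{at all other labels}.
\end{cases}
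\]
We also allow $x=\infty$. For a polynomial $q$ in $y$, we write
$\tau_{g,X}(q)$ for $\tau_{g,X}(q\circ\gamma_g)$. If $|S|\le m$ and $S$ is not
a block, then $y_S\circ\gamma_g\in V_g$. So we can define
\begin{equation}\label{eq:F}
\cF_S:=\sum_{g=1}^s\tau_g(y_S)\quad(S\text{ not a block}),\qquad
\cF_{K_e}:=b_e+\sum_{g\in S_e}\kappa_{eg}\zeta_{eg}.
\end{equation}
By the residue formulas above, $\cF_\Omega$ is rational. It can be computed in
time polynomial in $h$ and the size of the system.

Let $X=(X_1,\ldots,X_s)$ have regular entries, and let $x_{gi},\nu_{gi}$ be
the nodes and weights of $L_{X_g}$. Consider the sum of $r$ terms
\begin{equation}\label{eq:G}
\cG(X):=\sum_{g=1}^s\sum_{i=1}^h\lambda_{gi}\,\gamma_g(x_{gi})^{\otimes m},
\qquad \lambda_{gi}:=\nu_{gi}D_g(x_{gi})\ne0 .
\end{equation}
Its entry at $S$ is $\sum_g\tau_{g,X_g}(y_S)$. By \eqref{eq:port}, we get
\begin{equation}\label{eq:resid}
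\cG(X)_S-\cF_S=
\begin{cases}
0,&S\text{ is not a block},\\
\sum_{g\in S_e}a_{eg}X_g^{\rho_{eg}}-b_e,&S=K_e.
\end{cases}
\end{equation}

\subsection{Finding all decompositions}
By \eqref{eq:resid}, each solution with regular entries gives a decomposition
of $\cF_\Omega$. The main point is that there are no others. To prove it, we
use polynomials that must vanish on all decomposing vectors, as the generating
polynomials of \cite{GNY,Nie} do.

\begin{theorem}\label{thm:main}
Let $m\ge3$, $h\ge4m$, and let $\cF_\Omega$ be given by \eqref{eq:F}.
\begin{itemize}
\item[(a)] The complex decompositions of $\cF_\Omega$ with at most $r$ terms
are exactly the sums \eqref{eq:G}, where $X$ is a solution of \eqref{eq:sys}
with regular entries.
\item[(b)] The decomposition determines $X$. If it is real, then $X$ is real.
If $X$ is positive, then it is real.
\item[(c)] For each $X$ with regular entries, write \eqref{eq:G} in the form
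\eqref{eq:dec}. The vectors $u_i$ are linearly independent, and each
$k$-dimensional subspace $W$ of their span satisfies
\[
|\supp W|\ \ge\ k+(h-3m)\lceil k/h\rceil .
\]
In particular, they are $(\alpha,\beta)$-spread if $1\le\alpha<2$,
$\beta\ge0$ and $h\ge(3m+\beta)/(2-\alpha)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $\sum_{i=1}^{r'}\lambda_ip_i^{\otimes m}$ be a decomposition with
$r'\le r$, and let $P:=[p_1\ \cdots\ p_{r'}]$. Call a set $I_g$
\emph{admissible} if it consists of one unit label and $h-1$ private simple
labels of $g$. Call $I=I_1\cup\cdots\cup I_s$ admissible if each $I_g$ is. Let
$q$ be a squarefree form of degree $m-1$ that uses no label of $I$. For
$j\in I_g$, the form $y_jq$ is squarefree and has no monomial $y_{K_e}$. Also,
$y_j$ vanishes on all curves except $\gamma_g$. Therefore
\begin{equation}\label{eq:pair}
\sum_{i=1}^{r'}\lambda_i\,(p_i)_j\,q(p_i)=\tau_g(y_jq).
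\end{equation}

\smallskip
\emph{Step 1: $r'=r$, and $P_I$ is invertible for each admissible $I$.}
Write $D_g=D'D''$, where $D'$ is the product of $x-t$ over the $h-1$ simple
poles in $I_g$. On $\gamma_g$, the coordinates $y_j$ with $j\in I_g$ form a
basis of $\bC[x]_{h-1}/D'$. We claim that each function in $\bC[x]_{h-1}/D''$
is the restriction to $\gamma_g$ of a form $q$ as above, which vanishes on all
other curves.

By partial fractions, it suffices to obtain $1$ and the functions
$(x-t)^{-k}$ such that $(x-t)^k$ divides $D''$. For $0\le k\le m-2$, multiply
$k$ coordinates having the pole $t$ by $m-1-k$ unit coordinates of $g$ outside
$I$, and rescale. The remaining case is $k=m-1$ and $t=t_{eg}$. For $j\in K_e$
and $g'\in S_e$, the monomial $y_{K_e\setminus\{j\}}$ restricts on
$\gamma_{g'}$ to
\[
\kappa_{eg'}\,(w_{eg'})_j^{-1}\,(x-t_{eg'})^{-(m-1)} .
\]
It vanishes on the remaining curves, since they have at most one nonzero
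coordinate in $K_e$. The inverses of the $w_{eg'}$ are linearly independent.
So some combination of these monomials is the required form. This proves the
claim.

For each $g$, choose $h$ such forms that give a basis of $\bC[x]_{h-1}/D''$.
The right sides of \eqref{eq:pair} then form a block diagonal $r\times r$
matrix. Each diagonal block represents the form $L(f_1f_2)$ on $\bC[x]_{h-1}$,
so the matrix is invertible by Lemma~\ref{lem:quad}(iv). The left sides show
that it has $P_I$ as a left factor. This proves Step~1.

By \eqref{eq:pair} and the invertibility of $P_I$, we obtain the following
rule.
\begin{itemize}
\item[$(*)$] If a squarefree form of degree $m-1$ vanishes on all the curves
and avoids some admissible set $I$, then it vanishes at each $p_i$.
\end{itemize}
A form avoids some admissible set if, for each $g$, it uses at most $m-1$ unit
labels and at most $m-1$ private simple labels. This is because $h\ge4m$.

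\smallskip
\emph{Step 2: each $p=p_i$ is a multiple of a point on one of the curves.}
By Step~1, $p$ is nonzero on each admissible $I$. So there is a $g$ such that
$p$ is nonzero on each admissible $I_g$. Let $c_1,\ldots,c_m$ be the unit
coordinates of $g$, in any order. Each form used below vanishes on $\gamma_g$.
Each of its monomials contains a private coordinate of $g$, so it also
vanishes on the other curves. Hence $(*)$ applies to it.

Suppose that $c_1(p)=0$. Then at most $h-2$ private simple coordinates of $g$
vanish at $p$. So at least $h-3m+3\ge m-1$ of them are nonzero. Let
$z_1,\ldots,z_{m-1}$ be such coordinates, with poles $t_1,\ldots,t_{m-1}$. The
form
\[
z_3\cdots z_{m-1}\,\big((t_1-t_2)z_1z_2-c_1(z_1-z_2)\big)
\]
is nonzero at $p$, which contradicts $(*)$. Here and below, an empty product
is $1$. Hence all unit coordinates of $g$ are nonzero at $p$.

Apply $(*)$ to $c_3\cdots c_m\,(y_0-c_2)$. Since the order of the $c_k$ is
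arbitrary, they all equal $y_0$ at $p$. Rescale the term so that this common
value is $1$. If $y_j$ vanishes on $\gamma_g$, then the form
$c_3\cdots c_m\,y_j$ shows that $y_j(p)=0$.

Finally, fix a private simple coordinate $z$ of $g$, with pole $t$. Let $y_j$
be any other coordinate that has the form $w/(x-t')$ on $\gamma_g$, with
$w\ne0$. Put $z':=y_j/w$. The form
\[
c_4\cdots c_m\,\big((t-t')zz'-c_3(z-z')\big)
\]
shows that $(t-t')zz'=z-z'$ at $p$. If $z(p)=0$, then all $z'(p)$ are zero and
$p=\gamma_g(\infty)$. Otherwise, write $z(p)=1/(x-t)$. The equation becomes
$(x-t')z'(p)=1$. So $x$ is not a root of $D_g$, and $p=\gamma_g(x)$.

\smallskip
\emph{Step 3: the points on $\gamma_g$ come from a rule $L_{X_g}$.}
The matrix $P_I$ is invertible, and its rows in $I_g$ vanish on the points of
the other curves. So each curve carries exactly $h$ of the points, and they
are distinct. Let $x_1,\ldots,x_h\in\bC\cup\{\infty\}$ be the parameters of
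the points on $\gamma_g$, and let $\lambda_1,\ldots,\lambda_h$ be their
coefficients. The products $y_jq$ from Step~1 span $V_g$. So \eqref{eq:pair}
gives
\begin{equation}\label{eq:match}
\sum_{i=1}^h\lambda_i\,(f/D_g)(x_i)=L(f)\qquad
\text{for all }f\in\bC[x]_{2h-2}.
\end{equation}
Let $\chi$ be the monic polynomial whose roots are the finite $x_i$. Then
$L(\chi f)=0$ for all $f\in\bC[x]_{h-2}$. This holds also if some $x_i$ is
$\infty$, because then $\deg(\chi f)<\deg D_g$. By Lemma~\ref{lem:quad}(iv),
either $\chi=B$ or $\chi=A-X_gB$ for some $X_g\in\bC$. Both $A$ and $B$ share
a root with $D_g$, while $\chi$ does not. So $\chi=\chi_{X_g}$ with $X_g$
regular, and all $x_i$ are finite. The weights of a rule with $h$ given nodes
are determined by its values on $\bC[x]_{h-1}$. Thus \eqref{eq:match} gives
$\lambda_i=\nu_iD_g(x_i)$.

The decomposition is therefore $\cG(X)$. By \eqref{eq:resid}, $\cG(X)$
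decomposes $\cF_\Omega$ if and only if $X$ solves \eqref{eq:sys}.

\smallskip
(b) The nodes can be read from the private simple coordinates. So the
assertions follow from \eqref{eq:trace} and Lemma~\ref{lem:quad}(i).

\smallskip
(c) The rows of $Q$ at the private simple labels form a block diagonal matrix.
Its $g$th block is a Cauchy matrix with $h$ columns and at least
$2h-3m+1\ge h$ rows. By (F3), the $u_i$ are linearly independent. Identify $W$
with a space of coefficient vectors in $(\bC^h)^s$. Let $k_g$ be the dimension
of its projection to the $g$th factor. Then $\sum_gk_g\ge k$, and at least
$\lceil k/h\rceil$ of the $k_g$ are positive. If $k_g>0$, then at most $h-k_g$
rows of the $g$th block vanish on $W$, by (F3). So at least $h-3m+k_g$ of them
belong to $\supp W$. Summing over $g$ gives the bound. For $k\ge1$ and $h$ as
in the last assertion, the bound is at least
$k+(h-3m-\beta)k/h+\beta\ge\alpha k+\beta$.
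\end{proof}

\section{Complexity and Stability Analysis}\label{sc:hard}

Fix $m\ge3$, $\alpha<2$ and $\beta$. Increasing $\alpha$ and $\beta$ only
strengthens the results, so we assume $\alpha\ge1$ and $\beta\ge0$. Fix an
integer
\begin{equation}\label{eq:h}
h\ \ge\ \max\{4m,\ (3m+\beta)/(2-\alpha)\}.
\end{equation}
All constants below depend only on $m,\alpha,\beta$. A \emph{spread instance}
is a pair $(\cF_\Omega,r)$, with $\cF_\Omega$ rational, such that each complex
decomposition with at most $r$ terms has exactly $r$ terms and is
$(\alpha,\beta)$-spread. By Theorem~\ref{thm:main}, each reciprocal system
gives a spread instance with $d=\Theta(s)$.

We first express quadratic equations by reciprocal systems, in the spirit of
\cite{AAM}.

\begin{lemma}\label{lem:normal}
Suppose that nonconstant equations of degree at most two over $\bQ$ have the
real solution set $Z\subseteq\bR^k$, and that $|z_i|\le1$ on $Z$ for all $i$.
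In polynomial time one can construct a reciprocal system whose real solutions
are exactly the vectors
\[
\big(1+\xi_1(z),\ldots,1+\xi_s(z)\big),\qquad z\in Z .
\]
Here the $\xi_g$ are polynomials over $\bQ$, $\xi_i=z_i/2$ for $i\le k$, and
$|\xi_g|\le1/2$ on $Z$. The number $s$ is at most linear in $k$ plus the
number of monomials in the equations.
\end{lemma}
\begin{proof}
We represent a quantity $\xi$ by an unknown $X=1+\xi$. A linear relation among
at most three quantities is an equation of the form \eqref{eq:sys}. The
equations
\[
X+X'=2,\qquad X^{-1}+(X')^{-1}-2(X'')^{-1}=0
\]
force $X'$ to represent $-\xi$ and $X''$ to represent $-\xi^2$. Starting from
the $z_i/2$, we introduce those quantities $(z_i\pm z_j)/4$, $-(z_i/2)^2$ and
$-((z_i\pm z_j)/4)^2$ that are needed. After scaling, each given equation
reads $\sum_ga_g\xi_g=b$ with $\sum_g|a_g|\le1$. We introduce its partial sums
as new quantities, and set the last one equal to $b$. Then we add copies, so
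that each unknown occurs at most three times.

In each real solution, all quantities are the stated polynomials in $z$, and
$z\in Z$. Conversely, for $z\in Z$ all quantities have absolute value at most
$1/2$. So the unknowns are nonzero and the equations hold.
\end{proof}

An instance of (F4) is also a reciprocal system. For each Boolean variable
$v$, and for each triple $\{v,v',v''\}$, take the equations
\begin{equation}\label{eq:sat}
X_v-Y_v=0,\qquad X_v+2Y_v^{-1}=3,\qquad X_v+X_{v'}+X_{v''}=4 ,
\end{equation}
and add copies as before. In each complex solution, all unknowns lie in
$\{1,2\}$. If $2$ stands for true, the solutions correspond bijectively to the
satisfying assignments.

\begin{theorem}\label{thm:hard}
Let $m\ge3$, $\alpha<2$ and $\beta$ be fixed. Deciding whether $\cF_\Omega$
has a decomposition with at most $r$ terms is NP-hard over $\bC$ and
$\exists\bR$-complete over $\bR$. The hardness holds on spread instances.
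Moreover, each compact real algebraic set defined over $\bQ$ is homeomorphic
to the space of real $r$-term decompositions of a spread instance.
\end{theorem}
\begin{proof}
The numbers $1$ and $2$ are regular. So Theorem~\ref{thm:main}, applied to
\eqref{eq:sat}, gives NP-hardness over $\bC$.

The real problem is a polynomial system of polynomial size, so it lies in
$\exists\bR$. Take an instance of (F5), and add a variable $z_0$ with the
equation $\sum_{i\ge0}z_i^2=1$. Lemma~\ref{lem:normal} gives a reciprocal
system whose real solutions are all positive, hence regular. By
Theorem~\ref{thm:main}, they correspond bijectively to the real
decompositions. This proves $\exists\bR$-hardness.

A compact real algebraic set can be scaled into the unit cube. With new
variables for monomials, it becomes a set $Z$ as in Lemma~\ref{lem:normal}.
The nodes and weights depend continuously on $X>0$. So we get a continuous
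bijection from $Z$ to the set of real decompositions, viewed as unordered
$r$-tuples of tensors. It is a homeomorphism since $Z$ is compact.
\end{proof}

\begin{remark}
The hard instances can be brought very close to (H1) and (H2). Let $m=3$, fix
$\delta>0$, and take $h\ge s^{1/\delta}$. The reduction still takes polynomial
time, and $d=2r+O(r^\delta)$. List $h$ private simple labels of each unknown
first. Then (H1) holds. Each unknown has at least $h-8$ further private simple
labels. By (F3), the matrices in (H2) have rank at least
$r-8s-1=r-O(r^\delta)$. So a rank loss of $O(r^\delta)$ in (H2) already makes
the problem hard.
\end{remark}

\begin{remark}
For $|S|<m$, the number $\sum_{g,i}\lambda_{gi}\,y_S(\gamma_g(x_{gi}))$ does
not depend on $X$. So the hardness persists when the entries with distinct
labels are prescribed for all orders up to $m$. Theorem~\ref{thm:easy} also
applies to such data. For them, the threshold is $\alpha=2$ at each fixed
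order.
\end{remark}

Next we consider errors in the data. Under (H1) and (H2), the least squares
fit to perturbed data has error $O(\eps)$ \cite[Theorem~4.2]{GNY}. Below the
threshold, uniqueness gives much less.

\begin{theorem}\label{thm:unstable}
Let $m\ge3$, $\alpha<2$ and $\beta$ be fixed. There is $c>0$ such that, for
each $k\ge1$, some spread instance with $d=O(k)$ has the following properties.
It has exactly one complex decomposition \eqref{eq:dec} with at most $r$
terms, and this one is real. For each $0<\delta\le1$, there is a real
$(\alpha,\beta)$-spread sum
$\widehat\cF=\sum_{j=1}^r\hat\lambda_j(1,\hat u_j)^{\otimes m}$ such that
\[
\max_S|\widehat\cF_S-\cF_S|\le\delta^{2^k},\qquad
\max_i\min_j\|u_i-\hat u_j\|\ge c\,\delta .
\]
\end{theorem}
\begin{proof}
Take the reciprocal system
\[
X_i-Y_i=0,\quad X_i+Y_i^{-1}-X_{i+1}=1\quad(0\le i<k),\qquad X_k=1 .
\]
It gives $X_{i+1}-1=(X_i-1)^2/X_i$. So in its only complex solution all
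unknowns equal $1$. Now start from $\hat X_0=1+\delta$, and satisfy all
equations except the last. All values are at least $1$, and
$\hat X_k-1\le\delta^{2^k}$. Let $\widehat\cF$ be the sum \eqref{eq:G} for
these values. The first inequality follows from \eqref{eq:resid}.

By \eqref{eq:trace}, some node $x$ of $L_1$ differs by at least $\delta/h$
from the node of $L_{1+\delta}$ with the same index. By
Lemma~\ref{lem:quad}(i), it differs by at least $1$ from the other nodes. All
these nodes lie between $1$ and $h^2+2$. So a private simple coordinate
$1/(x-t)$ separates this point by $c\delta$ from all new points on the curve
of $X_0$. A unit coordinate separates it by $1$ from the points on the other
curves.
\end{proof}

The sum $\widehat\cF$ fits the data $\widehat\cF_\Omega$ exactly, so it is a
least squares minimizer. Hence an error bound $O(\eps^\gamma)$ for such
minimizers forces $\gamma\le2^{-k}$.

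Our last bound concerns exact methods. It uses algebraic degrees, as was done
for geometric problems in \cite{Baj,BDEG}.

\begin{theorem}\label{thm:degree}
Let $m\ge3$, $\alpha<2$ and $\beta$ be fixed. For each odd prime $q$, some
spread instance with $d=O(\log q)$ has exactly one real decomposition
\eqref{eq:dec} with at most $r$ terms, and its vectors $u_i$ cannot be
obtained from $\bQ$ by arithmetic operations and eigenvalues of matrices of
size less than $q$.
\end{theorem}
\begin{proof}
By repeated squaring, $z_1^q=1/2$ becomes a system of $O(\log q)$ quadratic
equations. It has one real solution, whose coordinates lie between $0$ and
$1$. Apply Lemma~\ref{lem:normal} and Theorem~\ref{thm:main}. The nodes are
rational functions of the entries of the $u_i$. By \eqref{eq:trace}, the field
generated by these entries contains $X_1=1+z_1/2$, which has degree $q$ over
$\bQ$. The allowed operations produce a tower of field extensions, each of
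degree less than $q$. Its total degree is not divisible by the prime $q$.
\end{proof}

\section{Fitting Diagonal Gaussian Mixtures}\label{sc:gmm}

Now let $m=3$. Suppose the means are nonzero multiples of vectors $(1,u_i)$,
where the $u_i$ are $(2,1)$-spread. Then Algorithm~\ref{alg} finds the vectors
$\omega_i^{1/3}\mu_i$ from $(M_3)_\Omega$. The weights and variances follow
from $M_1$ and $M_3$ by linear systems, as in \cite[Section~5]{GNY}.

For $\alpha<2$, Theorem~\ref{thm:hard} does not yet give hardness. The other
entries of $M_1,M_2,M_3$ might reveal the solution. We choose the variances so
that they do not.

\begin{theorem}\label{thm:gmm}
Let $\alpha<2$ and $\beta$ be fixed. There is $c>0$ such that, given $r$ and
rational tensors $M_1,M_2,M_3$, it is NP-hard to distinguish the following
cases.
\begin{itemize}
\item[(a)] They are the moments of a diagonal Gaussian mixture with $r$
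components and means $\mu_i=(1,u_i)$, where the $u_i$ are
$(\alpha,\beta)$-spread. The weights are at least $c/r$, and the variances lie
between $c$ and $1/c$. The matrix $[\mu_1\ \cdots\ \mu_r]$ has entries of
absolute value at most $1/c$ and smallest singular value at least $c$.
\item[(b)] No diagonal Gaussian mixture with at most $r$ components has the
third moments $(M_3)_\Omega$.
\end{itemize}
\end{theorem}
\begin{proof}
Start from the system \eqref{eq:sat} of an instance of (F4). For each equation
$e$, each $g\in S_e$ and each $j\in K_e$, add a new unknown $g[j]$. It occurs
in no equation and is attached to $j$. Construct $\cF_\Omega$ and $r$ for this
system, with $h$ as in \eqref{eq:h}. A \emph{state} is a vector $X$ with
entries in $\{1,2\}$ such that $X_{g[j]}=X_g$ for all the added unknowns.

For each state, the coefficients $\lambda_{gi}$ in \eqref{eq:G} are positive.
Indeed, $D_g$ is a product of squares and of factors $(x-2k)(x-2k-1)$ with
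$k<h$. These are positive at the nodes, by Lemma~\ref{lem:quad}(i). The total
mass $N:=\sum_{g,i}\lambda_{gi}=\sum_g\tau_g(1)$ does not depend on the state.
Let $\mathcal P_X$ be the mixture with the weights $\lambda_{gi}/N$, the means
$\mu_{gi}:=\gamma_g(x_{gi})$, and the variances
\[
\sigma_{gi,j}^2:=H+\theta_{gj}\,(\mu_{gi})_j-(\mu_{gi})_j^2 .
\]
The constants $H$ and $\theta_{gj}$ are chosen below, independently of the
state. A Gaussian with mean $\mu$ and variance $\sigma^2$ has the second
moment $\mu^2+\sigma^2$ and the third moment $\mu^3+3\mu\sigma^2$. So, for
$j\ne k$ and $|S|\le3$, the mixture $\mathcal P_X$ satisfies
\begin{align*}
N\,\bE[y_S]&=\textstyle\sum_g\tau_{g,X_g}(y_S),\\
N\,\bE[y_j^2]&=\textstyle\sum_g\tau_g(H+\theta_{gj}y_j),\\
N\,\bE[y_j^2y_k]&=\textstyle\sum_g\tau_g(Hy_k+\theta_{gj}y_jy_k),\\
N\,\bE[y_j^3]&=\textstyle\sum_g\tau_g(3Hy_j)
+\sum_g\tau_{g,X_g}(3\theta_{gj}y_j^2-2y_j^3).
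\end{align*}
Only the block entries $\bE[y_{K_e}]$ and the last sum can depend on the
state.

We make the last sum constant. Let $\Delta_g:=\tau_{g,2}-\tau_{g,1}$. If $j$
is the label of a simple pole of $g$, then $\Delta_g(y_j^2)\ne0$ by
\eqref{eq:port}. For a private simple label $j$ of $g$, and for an added
unknown $g'=g[j]$, we set respectively
\[
\theta_{gj}:=\frac{2\Delta_g(y_j^3)}{3\Delta_g(y_j^2)},\qquad
\theta_{g'j}:=\frac{2\Delta_{g'}(y_j^3)+2\Delta_g(y_j^3)}{3\Delta_{g'}(y_j^2)} .
\]
All other $\theta_{gj}$ are zero. If $j$ is $0$ or a unit label, then $y_j$ is
constant on each curve, so the sum is constant. If $j$ is a private simple
label, the sum has one term, which takes the same value for $X_g=1$ and
$X_g=2$. If $j\in K_e$, the terms come in pairs $g,g[j]$ with $g\in S_e$. The
sum of each pair takes the same value for $X_g=X_{g[j]}=1$ and for
$X_g=X_{g[j]}=2$.

Since $h$ is fixed, the polynomials $D_g$, the vectors $w_{eg}$, the nodes,
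the $\lambda_{gi}$ and the $\theta_{gj}$ range over finite sets that do not
depend on the input. So a fixed large integer $H$ makes all variances at least
$1$. The same finiteness gives the bounds on the weights, variances and
entries in (a). The private simple rows of the mean matrix form a block
diagonal matrix. Its blocks have full column rank and come from a finite list.
This bounds the smallest singular value.

Define $M_1,M_2,M_3$ to be the moments of $\mathcal P_{(1,\ldots,1)}$, with
the block entries replaced by $\cF_{K_e}/N$. They are rational, because the
values of $\tau_{g,1}$ and $\tau_{g,2}$ are symmetric rational functions of
the roots of $\chi_1$ and $\chi_2$. They can be computed in polynomial time,
and $(M_3)_\Omega=\cF_\Omega/N$.

If the instance of (F4) is satisfiable, then some state $X$ solves the system.
By \eqref{eq:resid}, $\mathcal P_X$ has the moments $M_1,M_2,M_3$. So (a)
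holds, by Theorem~\ref{thm:main}(c). If it is not satisfiable, then
$\cF_\Omega$ has no decomposition with at most $r$ terms, by
Theorem~\ref{thm:main}(a). So (b) holds.
\end{proof}

\section{Conclusions and Future Work}\label{sc:end}

The method of \cite{GNY} asks for about two bases among the coordinates, while
a complete tensor needs only one. In the worst case this factor is optimal.
For order three, each $(2,1)$-spread decomposition is unique and is found by
Algorithm~\ref{alg}. For each $\alpha<2$, the $(\alpha,\beta)$-spread
instances include ones that are computationally hard, ones that are very
unstable, and ones of exponential algebraic degree. For diagonal Gaussian
mixtures, the hardness remains when all moments of orders up to three are
known.

Several questions are left open. Is the problem tractable for
$(2,\beta)$-spread decompositions with a fixed $\beta\le0$? Is it NP-hard to
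distinguish an exact fit from a least squares residual of inverse polynomial
size? Does the Gaussian problem become tractable for all linearly independent
means when $M_4$ is also given?

\end{document}
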